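\documentclass[a4paper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}
\title{Key Buffers Needed to Achieve the Shannon Region of a Degraded Multiple Access Wiretap Channel When the Eavesdropper Has a Finite Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users send uniform messages over a discrete memoryless multiple access wiretap channel in slots of length $n$. User $i$ carries $nb_i+o(n)$ bits between slots, initially a key shared with the receiver, and the eavesdropper carries $ns$ bits. For degraded channels we determine exactly when the Shannon capacity region is achievable with all messages of any fixed number of slots jointly secret from her buffer. The region must be generated by input distributions whose three strong data processing constants are at most $b_1/s$, $b_2/s$ and $(b_1+b_2)/s$.
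\end{abstract}

\section{Introduction}
In a multiple access wiretap channel (MAC-WT), two users transmit to a receiver, Bob, while an eavesdropper, Eve, listens. Secrecy ordinarily costs rate (\cite{wyner}, \cite{tekin}), and a secret key buys the rate back only as fast as the key is spent (\cite{yamamoto}, \cite{kang}).

Shah and Sharma \cite{source} avoid this loss by encrypting the message of each slot with the preceding one. Their criterion, like that of multiplex coding \cite{kobayashi}, protects one slot's messages at a time. In \cite{recent} key buffers extend the protection to a fixed number of recent slots. No such scheme can hide all the messages together from an Eve who keeps everything. On a degraded channel, finite buffers leave the long-run secret sum rate at most $\max[I(X_1,X_2;Y)-I(X_1,X_2;Z)]$.

To exploit a recycled key, however, Eve has to combine different slots, so she needs a buffer too. This suggests a question: how large must the users' buffers be, compared with hers, for the Shannon region to be achievable with \emph{joint} secrecy of all the messages?

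Eavesdroppers with limited memory were introduced in \cite{maurer}. In that model a short key can be reused many times (\cite{lu}, \cite{vadhan}), also with transmission errors \cite{ding}, and the honest parties can have much less memory than Eve \cite{dqw}. These schemes spend long random strings to overwhelm her, which a code at a Shannon rate has no room to send. For noiseless sources, \cite{gw} relates the seed length of an extractor to the entropy deficiency, and \cite{brst} studies the memory of extractors that read their input once. The closest work with noise is that of Watanabe and Oohama \cite{wo}, who treat privacy amplification of one i.i.d.\ block against an Eve who compresses a noisy copy of it. Oohama and Santoso \cite{os} apply this to side channels. In those two papers Eve's memory is proportional to the whole block, the honest memory is unrestricted, and there is no channel code. We know of no earlier exact relation between the memories of the two sides on a noisy wiretap channel, even for one user.

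In this paper we answer the question for every degraded discrete memoryless MAC-WT with uniform messages. The number of slots is arbitrary, but is fixed before the slot length grows. Each bit of Eve's buffer must be matched by $\eta$ bits of key, where $\eta$ is a strong data processing constant of her channel read backwards. There is one such condition for each user and one for the pair. For example, on the binary adder channel with Eve hearing exactly what Bob hears, each user needs half as much memory as Eve. On the modulo-two channel only the total of the two buffers matters. The converse covers every way of updating the buffers, including storing previous messages. For one user and for the modulo-two channel we also find the capacity below the threshold, in the limit of buffers much longer than a slot.

Section II sets up the model. Section III states and proves the results, and Section IV lists what remains open. Three lemmas are proved in the Appendix.

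\section{Multiple Access Wiretap Channel with Buffers}
The channel $p(y,z|x_1,x_2)$ is memoryless with finite alphabets. Bob receives $Y$ and Eve receives $Z\in\cZ$. The channel is \emph{degraded} if $p(z|x_1,x_2)=\sum_y p(y|x_1,x_2)p'(z|y)$ for some channel $p'$. Logarithms are to base 2. The letter $A$ denotes a nonempty subset of $\{1,2\}$. As a subscript it denotes a tuple of variables ($X_A$), a product of sets ($\cW_A$), or a sum of rates or sizes ($R_A$, $b_A$). Fix $b_1,b_2\ge0$ and $s>0$, and put $\beta_i=b_i/s$.

\textbf{Definition}: A code for $k$ slots of length $n$ has the following parts.
\begin{enumerate}
\item Independent uniform messages $W_l^{(i)}$ of $nR_i+o(n)$ bits, for user $i$ and slot $l$. We write $W_l=(W_l^{(1)},W_l^{(2)})$.
\item Buffers $B_l^{(i)}$ of $nb_i+o(n)$ bits. The initial contents $B_0^{(1)},B_0^{(2)}$ are independent of each other and of the messages. Bob knows them and Eve does not.
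\item Stochastic encoders that map $(W_l^{(i)},B_{l-1}^{(i)})$ to the codeword of slot $l$ and to $B_l^{(i)}$, using fresh private randomness.
\item Decoders that estimate $W_l$ from the initial contents and Bob's outputs in slots $1,\ldots,l$.
\end{enumerate}
Let $P_e^{(n)}$ be the probability that some estimate is wrong. Eve knows the code. After slot $l$ she keeps only $M_l=\phi_l(M_{l-1},Z_l^n)$, which takes at most $2^{ns}$ values, with $M_0$ constant. The \textit{leakage} is
\begin{equation}
\Lambda^{(n)}=\max_{\phi_1,\ldots,\phi_k} I(W_1,\ldots,W_k;M_k).
\end{equation}
She may stop updating at any time, so this also covers every earlier $M_l$.

\textbf{Definition}: The pair $(R_1,R_2)$ is achievable if, for every $k$, there are codes with $P_e^{(n)}\to0$ and $\Lambda^{(n)}\to0$ as $n\to\infty$. The $o(n)$ terms may depend on $k$, but $b_1,b_2,s$ do not.

For a product input distribution $P$, let $\Pi(P)$ be the pentagon of nonnegative pairs with $R_A\le I(X_A;Y|X_{A^c})$ for all $A$. The Shannon region $\cC$ is the convex hull of the union of these pentagons. A point of $\cC$ is \emph{maximal} if neither coordinate can be increased within $\cC$. Define
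\begin{equation}
\Phi_A(P,\beta)=\max_{P_{T|Z}}\big[I(X_A;T)-\beta I(Z;T)\big],\qquad
\eta_A(P)=\sup_{P_{T|Z}}\frac{I(X_A;T)}{I(Z;T)},
\end{equation}
where $T$ is generated from $Z$ alone and $0/0=0$. By Carath\'eodory's theorem, $|\cZ|+1$ values of $T$ suffice in $\Phi_A$. Hence $\Phi_A$ is continuous. It is nonnegative, and for $\beta\ge0$ it vanishes exactly when $\beta\ge\eta_A(P)$.

The number $\eta_A(P)$ is the strong data processing constant from $Z$ to $X_A$. It lies between the squared maximal correlation and 1, and it equals $(1-2p)^2$ for a uniform bit seen through a binary symmetric channel with crossover probability $p$ (\cite{ag}, \cite{agkn}).

\section{Joint Secrecy at the Shannon Rates of a MAC-WT}
Let $\cC(\beta_1,\beta_2)$ be the convex hull of the union of those $\Pi(P)$ for which
\begin{equation}
\eta_{\{1\}}(P)\le\beta_1,\qquad \eta_{\{2\}}(P)\le\beta_2,\qquad \eta_{\{1,2\}}(P)\le\beta_1+\beta_2. \label{adm}
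\end{equation}
This set is compact, by the continuity of $\Phi_A$.

\textit{Theorem 1}: On a degraded MAC-WT, every point of $\cC(\beta_1,\beta_2)$ is achievable, and no other maximal point of $\cC$ is. In particular, the whole Shannon region is achievable if and only if $\cC(\beta_1,\beta_2)=\cC$.

We deduce this from an inner and an outer bound.

\textit{Theorem 2}: On any MAC-WT, suppose that a product distribution $P$ and numbers $R_i,v_i\ge0$ satisfy, for all $A$,
\begin{equation}
I(X_A;Z)\le R_A+v_A\le I(X_A;Y|X_{A^c}),\qquad v_A\ge\Phi_A(P,\beta_A). \label{inner}
\end{equation}
Then $(R_1,R_2)$ is achievable, and so is every pair dominated by a convex combination of such pairs. This holds even if $M_k$ may be any $ns$-bit function of all of Eve's outputs.

\textit{Theorem 3}: On a degraded MAC-WT, let $(R_1,R_2)$ be achievable, even with only $\Lambda^{(n)}=o(n)$. Then there is a probability measure $\pi$ on product distributions such that, for all $A$ and all $\theta\in(0,1]$ with $\theta\log|\cZ|<s$,
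\begin{align}
R_A&\le\int I(X_A;Y|X_{A^c})\,d\pi(P), \label{outer1}\\
R_1+R_2&\le\int\Big[I(X_1,X_2;Y)-\theta\,\Phi_A\Big(P,\frac{b_A}{s-\theta\log|\cZ|}\Big)\Big]d\pi(P). \label{outer2}
\end{align}

\textit{Proof of Theorem 1}: Let $P$ satisfy (\ref{adm}), and take a point of $\Pi(P)$ with $R_1+R_2=I(X_1,X_2;Y)$. Then $R_A\ge I(X_A;Y)\ge I(X_A;Z)$, so (\ref{inner}) holds with $v_1=v_2=0$. Convex combinations of such points dominate all of $\cC(\beta_1,\beta_2)$.

Conversely, let a maximal point be achievable, and take $\pi$ from Theorem 3. The corners of the pentagon (\ref{outer1}) are the $\pi$-averages of the corners of $\Pi(P)$, so this pentagon lies in $\cC$. Its two individual bounds add up to at least its sum bound. Maximality therefore forces $R_1+R_2=\int I(X_1,X_2;Y)\,d\pi$. By (\ref{outer2}), the integral of the $\Phi_A$ term is zero for every allowed $\theta$. Letting $\theta\to0$ gives $\int\Phi_A(P,\beta_A)\,d\pi=0$. Thus $\pi$-almost every $P$ satisfies (\ref{adm}), and the pentagon lies in $\cC(\beta_1,\beta_2)$. The last claim follows because every point of $\cC$ is dominated by a maximal one. $\square$

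Both remaining proofs work with probabilities evaluated at the realized values, such as $\Pr(S|S')$, and with the information density $\imath(S;S')=\log[\Pr(S|S')/\Pr(S)]$. For any conditional pmf $q$, Markov's inequality gives
\begin{equation}
\Pr\big[\log q(S|S')>\log\Pr(S|S')+\lambda\big]\le2^{-\lambda}. \label{star}
\end{equation}
Thus, up to $\lambda$ bits and outside an event of probability $2^{-\lambda}$, extra conditioning does not lower the probability of the true value, an information density is nonnegative, and $-\log\Pr(S|S')$ is at most the logarithm of the alphabet size of $S$.

\subsection{Proof of Theorem 2}
Each user keeps one long key and repeatedly extracts from it a shift for its codebook, in the manner of the Nisan--Zuckerman generator \cite{nz}. The codebook is secret, so Eve has to compress without knowing it, like the oblivious relays of \cite{sanderovich}. The difficulty is that her buffer may be larger than both keys together. We show that she cannot exhaust either key, even if she is later told the messages.

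Fix $k$ and $\epsilon>0$. By a diagonal argument it suffices to come within $\epsilon$ of the rates using buffers of $n(b_i+2\epsilon)$ bits. Smaller rates follow by treating part of a message as private randomness. We first handle a single triple $(P,R,v)$.

Split each slot into $G$ blocks of length $m=\lfloor n/G\rfloor$, giving $J=kG$ blocks in all. Leftover channel uses carry fixed symbols. They give Eve only independent randomness, which does not help her. We choose a small $\delta\in(0,1/4)$ depending on $k,\epsilon,\beta_1,\beta_2$, then an integer $c$, then a large $G$. Finally $n\to\infty$.

\textit{The code in one block}: User $i$ sends a message from a set $\cW_i$ of size $\lceil2^{m(R_i-\delta)^+}\rceil$. Put $\cW=\cW_1\times\cW_2$. The user also has a uniform index $V_i\in\cV_i$ with two parts. One part is private and takes $\lceil2^{m(v_i-\delta)^+}\rceil$ values. The other consists of $\lceil3\delta m\rceil$ buffer bits used in this block only.

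Perturb $P$ to a product distribution with dyadic probabilities, changing each quantity in (\ref{inner}) by less than $\delta/2$. Then
\begin{equation}
\log(|\cW_A||\cV_A|)\ge m\big(I(X_A;Z)+\delta/2\big),\qquad
\log|\cV_A|\ge m\big(\Phi_A(P,\beta_A)+\delta\big). \label{rates}
\end{equation}
For $c$ large, the field $\mathbb F$ with $2^{cm}$ elements admits injections $\langle\cdot,\cdot\rangle:\cW_i\times\cV_i\to\mathbb F$, and maps $\chi_i$ that take the uniform law on $\mathbb F$ to $P_{X_i}^m$. Given $C=(a_1,a_2,D_1,D_2)\in\mathbb F^4$, user $i$ encodes $(w,v)$ as
\begin{equation}
\mathbf x_i(w,v)=\chi_i\big(a_i\langle w,v\rangle+D_i\big).
\end{equation}
Call this experiment, with $C$ uniform, the \emph{real block}. Denote its message pair by $W$, its inputs by $\bX_1,\bX_2$ and Eve's output by $\bZ$. The two codebooks are independent, and each has pairwise independent codewords with law $P_{X_i}^m$. This has three consequences.

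(i) Bob, who knows $C$ and the buffer bits, decodes the messages and private indices with vanishing error. The usual joint typicality proof needs only pairwise independence, and each error event that can occur has a rate margin of at least $\delta/2-o(1)$.

(ii) The variables $W$, $(a_1,a_2)$ and $\bZ$ are mutually independent, because the shifts are uniform.

(iii) $\E\|P_{\bZ|C}-P_Z^m\|_1$ is exponentially small in $m$. This is MAC resolvability \cite{ya}, which also needs only pairwise independence. Indeed, in the average over index pairs that defines $P_{\bZ|C}(\mathbf z)/P_Z^m(\mathbf z)$, discard the terms with $\imath(\mathbf x_A;\mathbf z)>m(I(X_A;Z)+\delta/4)$ for some $A$. Their expected total mass is exponentially small. What remains has variance at most $\sum_A2^{m(I(X_A;Z)+\delta/4)}/(|\cW_A||\cV_A|)\le3\cdot2^{-\delta m/4}$.

Let $\Gamma(w|\mathbf z,C)$ be the posterior of $W$ in the real block, chosen arbitrarily where it is undefined. In the \emph{ideal block}, $\bZ\sim P_Z^m$ is independent of $C$, and $W$ is drawn from $\Gamma(\cdot|\bZ,C)$. By (iii), the two laws of $(C,\bZ,W)$ are exponentially close in total variation.

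\textit{The buffers}: User $i$ stores a key $K_i$ of $\lceil n(b_i+\epsilon)\rceil$ bits, elements $a_i,e_i\in\mathbb F$, seeds $\sigma_{i,1},\ldots,\sigma_{i,J}$ of $\lceil3\delta m\rceil$ bits each, and the one-time parts of the indices. All are uniform and independent, and none is ever changed. For small $\delta$ and large $G$ they fit in $n(b_i+2\epsilon)$ bits. Block $j$ uses $C_j=(a_1,a_2,D_{1,j},D_{2,j})$, where
\begin{equation}
D_{i,j}=e_i+\Ext(K_i,\sigma_{i,j}).
\end{equation}
Here $\Ext$ is a strong extractor with values in $\mathbb F$. If no value of $K$ has probability above $2^{-(c+1)m}$ and $\sigma$ is an independent uniform seed, then $(\sigma,\Ext(K,\sigma))$ is within $2^{-\delta m}$ of uniform. Such a map exists for large $n$: for $\kappa$ input bits and error $\varepsilon$, a seed of $\log\kappa+2\log(1/\varepsilon)+O(1)$ bits and an entropy loss of $2\log(1/\varepsilon)+O(1)$ bits suffice \cite[Ch.~6]{pseudo}. Each $C_j$ is exactly uniform, so $P_e^{(n)}\to0$ by (i).

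\textit{Leakage Analysis}: Call an event \emph{likely} if it fails with probability exponentially small in $m$, uniformly in Eve's strategy. We write $\xi\lesssim\zeta$ if $\xi\le\zeta+O(\delta m)$ is likely. The constants in $O(\delta m)$ and $O(\delta kn)$ depend only on $\beta_1,\beta_2$. Since $J$ does not depend on $n$, we may take union bounds over blocks.

We need three lemmas. The first is a form of the exponential strong converse for source coding with a helper, which is also the tool used in \cite{os}.

\textit{Lemma 1}: Let $(\bX_A,\bZ)$ be $m$ i.i.d.\ copies of $(X_A,Z)$, and let a finite variable $U$ be generated from $\bZ$. For fixed $\beta\ge0$ it is likely, uniformly in $U$, that
\[
\imath(\bX_A;U)\le\beta\,\imath(\bZ;U)+m\big(\Phi_A(P,\beta)+\delta\big).
\]

\textit{Lemma 2}: In the ideal block let a finite variable $U$ be generated from $\bZ$, and put $C_A=(a_1,a_2,D_A)$. Let $q$ be a pmf on $\cW$ chosen from $(U,C_A)$ and independent randomness. Then, uniformly in $U$ and $q$,
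\[
\log\big(|\cW|\,q(W)\big)\lesssim\beta_A\,[\imath(\bZ;U)]^+.
\]

Put $\tau=\epsilon n/4$, and take $G$ so large that $\tau\ge(2c+2+\log|\cZ|)m$.

\textit{Lemma 3}: Let the seed $\sigma$ be independent of $(K,F,S)$, where $S$ takes at most $2^{cm}|\cZ|^m$ values. Let $\mathcal E=\{\Pr(K|F)\le2^{-\tau}\}$, and let $\widetilde D$ be uniform on $\mathbb F$ and independent of everything else. For every function $\psi$ with values in $[0,1]$,
\[
\E\big[1_{\mathcal E}\,\psi(F,S,\sigma,\Ext(K,\sigma))\big]\le\E\,\psi(F,S,\sigma,\widetilde D)+3\cdot2^{-\delta m}.
\]

In the rest of this proof $W_j$ and $\bZ_j$ refer to block $j$. Let $\Sigma$ collect all $a_i,e_i,\sigma_{i,j}$. Given $(K_1,K_2,\Sigma)$, the blocks are independent. By (iii), at an exponentially small cost in total variation, we may therefore work under the following law $Q$. The $\bZ_j$ are i.i.d.\ with law $P_Z^m$ and independent of $(K_1,K_2,\Sigma)$. Given all of these, the $W_j$ are drawn independently from $\Gamma(\cdot|\bZ_j,C_j)$.

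Let $M$ be any function of $(\bZ_1,\ldots,\bZ_J)$ with at most $2^{ns}$ values. Define
\[
U_j=(M,\bZ_1,\ldots,\bZ_{j-1}),\qquad L_j=\big\lceil[\imath(\bZ_j;U_j)]^+\big\rceil .
\]
The number of possible values of $L_j$ is at most linear in $m$. The densities $\imath(\bZ_j;U_j)$ add up to $-\log Q(M)\lesssim ns$, and each is $\gtrsim0$ by (\ref{star}). Hence it is likely that
\begin{equation}
\sum_{j=1}^J L_j\le ns+O(\delta kn). \label{budget}
\end{equation}

We now reveal the messages one block at a time and follow the uncertainty left in the keys. Put
\[
F_j=(M,\Sigma,W_1,\ldots,W_j),\qquad H_j^A=-\log Q(K_A|F_j),\qquad
d_j^A=\log\big(|\cW|\,Q(W_j|K_A,F_{j-1})\big).
\]
The keys are independent of $F_0$, so $H_0^A\ge n(b_A+|A|\epsilon)$. Also,
\begin{equation}
H_j^A\overset{(a)}{=}H_{j-1}^A-d_j^A+\log\big(|\cW|\,Q(W_j|F_{j-1})\big)\overset{(b)}{\gtrsim}H_{j-1}^A-d_j^A, \label{drain}
\end{equation}
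where $(a)$ is Bayes' rule and $(b)$ follows from (\ref{star}). Under $Q$,
\begin{equation}
(K_1,K_2,F_{j-1})\ \text{is conditionally independent of}\ \bZ_j\ \text{given}\ U_j. \label{ci}
\end{equation}

\textit{Step 1: the two keys together.} The variables $(C_j,\bZ_j,W_j,U_j)$ form an ideal block as in Lemma 2. By (\ref{ci}), the pmf $q=Q(W_j=\cdot\,|K_1,K_2,F_{j-1})$ is an allowed choice there. Thus $d_j^{\{1,2\}}\lesssim(\beta_1+\beta_2)L_j$. By (\ref{budget}) and (\ref{drain}), for small $\delta$ it is likely that
\begin{equation}
H_j^{\{1,2\}}\ge2\epsilon n-O(\delta kn)\ge\epsilon n\qquad\text{for all }j. \label{joint}
\end{equation}

\textit{Step 2: one key while the other is uncertain.} Let $\mathcal E_j=\{Q(K_2|K_1,F_{j-1})\le2^{-\tau}\}$. We claim that the following implication is likely:
\begin{equation}
\mathcal E_j\ \Longrightarrow\ d_j^{\{1\}}\le\beta_1L_j+O(\delta m). \label{single}
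\end{equation}
Draw $\widetilde W$ from $\Gamma(\cdot|\bZ_j,a_1,a_2,D_{1,j},e_2+\widetilde D)$, with $\widetilde D$ fresh and uniform. This is again an ideal block. By (\ref{ci}), Lemma 2 applies with $A=\{1\}$ and $q=Q(W_j=\cdot\,|K_1,F_{j-1})$. So it is likely that $\log(|\cW|q(\widetilde W))\le\beta_1L_j+O(\delta m)$.

Let $\psi$ be the probability that this inequality fails, given $(K_1,F_{j-1},\bZ_j,L_j,\widetilde D)$. Apply Lemma 3 with $K=K_2$, $\sigma=\sigma_{2,j}$, $S=(\bZ_j,L_j)$, and $F$ equal to $(K_1,F_{j-1})$ with $\sigma_{2,j}$ deleted. Under $Q$ this seed is independent of $(K,F,S)$, so $\mathcal E=\mathcal E_j$. Replacing $\widetilde D$ by $\Ext(K_2,\sigma_{2,j})$ turns $\widetilde W$ into $W_j$. The left side in Lemma 3 is therefore the probability that (\ref{single}) fails, which proves the claim.

\textit{Step 3: each key alone.} Fix $j$. The inequalities that follow all hold on one likely event. If $\mathcal E_t$ holds for every $t\le j$, then (\ref{budget}), (\ref{drain}) and (\ref{single}) give
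\[
H_j^{\{1\}}\ge\epsilon n-O(\delta kn)\ge\tau .
\]
Otherwise $Q(K_2|K_1,F_{t-1})>2^{-\tau}$ for some $t\le j$. By (\ref{star}) this implies $Q(K_2|K_1,F_j)\ge2^{-\tau-\delta m}$. In that case $K_1$ nearly determines $K_2$, and (\ref{joint}) gives
\[
H_j^{\{1\}}=H_j^{\{1,2\}}+\log Q(K_2|K_1,F_j)\ge\epsilon n-\tau-\delta m\ge\tau .
\]
The same argument applies to user 2. Hence it is likely that $Q(K_i|F_j)\le2^{-\tau}$ for both $i$ and all $j\ge0$.

\textit{Step 4: the messages.} The probability of any event about $(F_{j-1},W_j)$ is the mean of a $[0,1]$-valued function of $(F_{j-1},\bZ_j,D_{1,j},D_{2,j})$. Apply Lemma 3 first to $K_2$ with $S=(\bZ_j,D_{1,j})$, and then to $K_1$ with $S=\bZ_j$. Each time, $F$ is $F_{j-1}$ without the seed in use, and $\mathcal E$ is likely by Step 3. This replaces both shifts by fresh uniform ones at an exponentially small cost.

With fresh shifts, the law of the message given $(F_{j-1},\bZ_j)$ depends only on $(a_1,a_2,\bZ_j)$. By (ii) and (iii), its mean distance from uniform is exponentially small. Thus $W_j$ is exponentially close to being uniform and independent of $F_{j-1}$.

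Summing over $j$ and returning to the real system, $(W_1,\ldots,W_J)$ is exponentially close to being uniform and independent of $M$. The messages have $O(n)$ bits in all, so continuity of entropy gives $I(W_1,\ldots,W_J;M)\to0$, uniformly in Eve's function.

Finally, for a convex combination use up to three triples $(P,R,v)$, each in a suitable fraction of the blocks of every slot and each with its own $a_i,e_i$. The inequalities (\ref{budget})--(\ref{single}) do not involve the triple used in a block, so the proof is unchanged. $\square$

\subsection{Proof of Theorem 3}
Eve will quantize consecutive slots until her buffer is full. Over such a stretch the users have only one buffer of key each. The length of the stretch is random, so we argue with information densities.

Error and leakage depend only on the marginal channels, so we may assume that $(X_1,X_2)-Y-Z$ is a Markov chain. Fix $k$ and a sequence of codes. Let $P_t$ be the law of $X_t=(X_{1,t},X_{2,t})$ at channel use $t\le kn$. It is a product distribution. Let $\pi_{k,n}$ be the empirical measure of the $P_t$. Fano's inequality, conditioned on the initial buffers and the inputs of the users outside $A$, gives (\ref{outer1}) for $\pi_{k,n}$ up to $o(1)$.

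In this subsection $\xi\preceq\zeta$ means that $\Pr[\xi>\zeta+\gamma n]\to0$ for every $\gamma>0$. Fix $A$ and $\theta$, and put $\beta'=b_A/(s-\theta\log|\cZ|)$. In each slot select the $\lceil\theta n\rceil$ positions with the largest $\Phi_A(P_t,\beta')$. At those positions let $T_t$ be the output of a maximizing channel $P_{T|Z}$ with input $Z_t$. Elsewhere let $T_t$ be constant. Then
\begin{equation}
\sum_t\big[I(X_{A,t};T_t)-\beta'I(Z_t;T_t)\big]\ge\theta\sum_t\Phi_A(P_t,\beta'). \label{select}
\end{equation}

\textit{What Eve stores}: We use the Poisson functional representation (\cite{leg}, \cite{la}). Given a channel $P_{\bT|\bZ}$ and a pmf $r$ that dominates its rows, there are a variable $\omega$ independent of $\bZ$ and a positive integer $N=N(\bZ,\omega)$ with the following properties. A function $\bT$ of $(N,\omega)$ has conditional law $P_{\bT|\bZ}$, and $\E[N|\bZ,\bT]\le1+P_{\bT|\bZ}(\bT|\bZ)/r(\bT)$.

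Apply this independently in each slot, with $r=\prod_tP_{T_t}$. Describe slot $l$ by a flag bit followed by either a prefix-free encoding of $N$ or the selected symbols of $Z_l^n$, whichever is shorter. Together with $\omega$, this description determines the $T_t$ of the slot. By Markov's inequality and (\ref{star}), its length $\ell_l$ satisfies
\begin{equation}
\ell_l\le\theta n\log|\cZ|+O(1),\qquad \ell_l\preceq\sum_{t\in\text{slot }l}\imath(Z_t;T_t). \label{length}
\end{equation}

Fix an interval $w$ of slots. Let $W,\bX,\bY,\bT$ denote the messages and sequences within $w$. Say that $w$ \emph{fits} if $\sum_{l\in w}\ell_l\le ns-2$. Eve can concatenate the descriptions of these slots, switching to an overflow symbol if they do not fit. For each value of $\omega$ this is an allowed strategy.

Let $\widehat{\bT}$ equal $\bT$ if $w$ fits, and the overflow symbol otherwise. Then $I(W_A;\widehat{\bT})\le I(W_A;M_k|\omega)=o(n)$, where $W_A$ denotes the messages of the users in $A$. The negative part of an information density has bounded mean, so $\imath(W_A;\widehat{\bT})\preceq0$. When $w$ fits, conditioning on $\widehat{\bT}$ is the same as conditioning on $\bT$ and on the indicator that $w$ fits. Hence (\ref{star}) gives
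\begin{equation}
1\{w\text{ fits}\}\;\imath(W_A;\bT)\preceq0. \label{secret}
\end{equation}

\textit{What the users can send}: Let $B=(B^{(1)},B^{(2)})$ be the buffers at the start of $w$, and put $S_i=(W^{(i)},B^{(i)})$ and $S=(S_1,S_2)$. The pairs $(S_1,\bX_1)$ and $(S_2,\bX_2)$ are independent, and $S-\bX-\bY-\bT$ is a Markov chain. Given $B$, Bob's earlier data are independent of $(W,\bY)$. So $H(W|B,\bY)=o(n)$ by Fano's inequality. Since $W$ is independent of $B$,
\begin{equation}
|w|n(R_1+R_2)\preceq\imath(W;\bY|B)\preceq\imath(S;\bY)
=\imath(S_A;\bT)+\imath(S_{A^c};\bT|S_A)+\imath(S;\bY|\bT). \label{split}
\end{equation}
We bound the three terms, with sums running over the channel uses in $w$. First,
\[
\imath(S_A;\bT)\le\imath(W_A;\bT)-\log\Pr(B_A)\preceq\imath(W_A;\bT)+nb_A .
\]
The second term is zero if $A=\{1,2\}$. For $A=\{1\}$, and symmetrically for $A=\{2\}$,
\begin{align*}
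\imath(S_2;\bT|S_1)&\overset{(a)}{\preceq}\log\frac{\Pr(S_2|\bT,S_1,\bX_1)}{\Pr(S_2)}
=\log\frac{\Pr(\bT|S_2,\bX_1)}{\Pr(\bT|\bX_1)}\\
&\overset{(b)}{\preceq}\log\frac{\Pr(\bT|\bX)}{\prod_t\Pr(T_t|X_{1,t})}
=\sum_t\big[\imath(X_t;T_t)-\imath(X_{1,t};T_t)\big].
\end{align*}
Here $(a)$ adds conditioning, and $(b)$ applies (\ref{star}) to both the numerator and the denominator. As in $(b)$, the third term satisfies
\[
\imath(S;\bY|\bT)\preceq\log\frac{\Pr(\bY|\bX,\bT)}{\prod_t\Pr(Y_t|T_t)}
=\sum_t\big[\imath(X_t;Y_t)-\imath(X_t;T_t)\big].
\]
Put $g_t=R_1+R_2-\imath(X_t;Y_t)+\imath(X_{A,t};T_t)$. From (\ref{secret}), (\ref{split}) and these three bounds,
\begin{equation}
1\{w\text{ fits}\}\sum_{t\text{ in }w}g_t\preceq nb_A. \label{window}
\end{equation}

There are at most $k^2$ intervals, so (\ref{window}) holds for all of them at once. For large $n$ every single slot fits. Partition the $k$ slots greedily into longest fitting intervals. By (\ref{length}), each interval except the last has description length at least $n(s-\theta\log|\cZ|)-O(1)$. The number $\nu$ of intervals therefore satisfies $nb_A\nu\le nb_A+\beta'\sum_l\ell_l+o(n)$. Summing (\ref{window}) over the partition and using (\ref{length}),
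\[
\sum_{t=1}^{kn}\big[g_t-\beta'\imath(Z_t;T_t)\big]\preceq nb_A .
\]
Single-letter densities have second moments bounded in terms of the alphabet sizes. The left side divided by $n$ is thus bounded in $L^2$, and we may take expectations. With (\ref{select}), this gives (\ref{outer2}) for $\pi_{k,n}$ up to $b_A/k+o(1)$.

The measures $\pi_{k,n}$ do not depend on $A$ or $\theta$, they live on a compact set, and all the integrands are continuous. Taking weak limits along subsequences, first in $n$ and then in $k$, gives $\pi$. $\square$

\subsection{Smaller buffers and two examples}
\textit{Corollary 1}: For a degraded channel with one user ($X_2$ constant and $b_2=0$), let
\[
C^*(\beta)=\max_{P_X}\min_{P_{T|Z}}\big[I(X;Y)-I(X;T)+\beta I(Z;T)\big].
\]
If $s>\log|\cZ|$, the largest achievable rate lies between $C^*(b_1/s)$ and $C^*(b_1/(s-\log|\cZ|))$. It therefore tends to $C^*(\beta)$ as $s\to\infty$ with $b_1/s=\beta$.

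\textit{Proof}: Use Theorem 2 with $v_1=\Phi_{\{1\}}(P,\beta_1)$, $R_1=I(X;Y)-v_1$ and $R_2=v_2=0$. This is allowed because $v_1\le I(X;Z)\le I(X;Y)$. Then use Theorem 3 with $\theta=1$. $\square$

The function $C^*$ runs from Wyner's secrecy capacity at $\beta=0$ to the Shannon capacity, which it reaches no later than $\beta=1$.

\textit{Example 1}: Let $Z=Y=X_1+X_2$, with binary inputs and integer addition. The ordinary secrecy region is $\{(0,0)\}$. Uniform inputs generate all of $\cC$, and they alone attain the sum capacity $3/2$. For them $\eta_{\{1,2\}}=1$. By symmetry and independence,
\[
2I(X_1;T)=I(X_1;T)+I(X_2;T)\le I(X_1,X_2;T)=I(Z;T).
\]
The squared correlation of $X_1$ and $Z$ is $1/2$, so $\eta_{\{1\}}=\eta_{\{2\}}=1/2$. By Theorem 1, the Shannon region is achievable if and only if
\[
b_1\ge s/2\quad\text{and}\quad b_2\ge s/2 .
\]
No amount of memory at one user makes up for a shortage at the other.

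\textit{Example 2}: Let Bob and Eve see $X_1\oplus X_2$ through binary symmetric channels with crossover probabilities $q\le p<1/2$. The sum capacity requires $X_1\oplus X_2$ to be uniform, and then $\eta_{\{1,2\}}=(1-2p)^2$. Uniform inputs generate $\cC$ and have $\eta_{\{1\}}=\eta_{\{2\}}=0$. So the Shannon region is achievable if and only if
\[
b_1+b_2\ge(1-2p)^2s .
\]
Here one user's key can protect both users. Moreover, as $s\to\infty$ with $\beta_1,\beta_2$ fixed, the achievable region tends to the triangle
\[
R_1+R_2\le\min_{0\le\alpha\le1/2}\big[h(\alpha*p)-h(q)+(\beta_1+\beta_2)(1-h(\alpha))\big],
\]
where $h$ is the binary entropy and $\alpha*p=\alpha(1-p)+(1-\alpha)p$.

To see this, note that uniform inputs have $\Phi_{\{1,2\}}(P,\beta)=\max_\alpha[1-h(\alpha*p)-\beta(1-h(\alpha))]$. Theorem 2 applies with $v_1$ equal to this number at $\beta=\beta_1+\beta_2$, and $v_2=0$. For the converse, take $\theta=1$ in Theorem 3, and bound $\Phi_{\{1,2\}}$ from below by letting $T$ be $Z$ flipped with probability $\alpha$. For every $P$ we have $H(T)\ge H(Y)$ and $I(Z;T)\le1-h(\alpha)$, which gives the stated bound.

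\subsection{A note about per-slot secrecy and empty buffers}
The criterion of \cite{source} can be met at the same time, against an Eve with unlimited memory. Let user $i$ add one fixed uniform pad to its message in every slot before encoding. This takes $nR_i$ more buffer bits, which changes $\beta_i$ by only $R_i/s$. The padded messages are independent and uniform, and they are independent of the pads. Hence joint secrecy from $M_k$ is preserved, and each pair $W_l$ is exactly independent of Eve's entire record.

The initial keys need not be shared in advance if both users have positive secrecy rates with exponentially small leakage, as provided by the resolvability codes of \cite{ya}. The users can then send the buffer contents in a number of opening slots that does not depend on $k$. Up to an exponentially small error, Eve's outputs in those slots are independent of the contents, so Theorem 2 applies afterwards.

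\section{Conclusions}
On a degraded MAC-WT with uniform messages, finite key buffers give joint secrecy over the whole Shannon region exactly when that region is generated by input distributions satisfying (\ref{adm}). Whenever any use of the buffers achieves this, keys that are never updated achieve it too.

We have not determined the full two-user region below the threshold for general degraded channels, and our converse does not cover channels that are not degraded. The direct part uses the uniformity of the messages and fixes $k$ before $n$ grows. Whether the same constants suffice when Eve knows or chooses most of the messages is open.

\appendix
\subsection*{Proof of Lemma 1}
We use a change of measure, as in \cite{tw}. Write $X$ for $X_A$ and $\Phi$ for $\Phi_A(P,\beta)$. If the lemma is false, then along some sequence of lengths $m$ and variables $U$ the inequality fails with probability $2^{-o(m)}$. Let $\mu$ be the law of $(\bX,\bZ,U)$ conditioned on failure, so that $\KL(\mu\|\Pr)=o(m)$. All conditional divergences below are averaged under $\mu$. We have
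\[
\E_\mu\,\imath(\bX;U)\le\KL(\mu_{\bX|U}\|P_X^m),\qquad
\E_\mu\,\imath(\bZ;U)=\KL(\mu_{\bZ|U}\|P_Z^m)-o(m).
\]
Therefore
\begin{equation}
\KL(\mu_{\bX|U}\|P_X^m)-\beta\,\KL(\mu_{\bZ|U}\|P_Z^m)\ge m(\Phi+\delta)-o(m). \label{tilt}
\end{equation}
Put $T_t=(U,X^{t-1},Z^{t-1})$. The chain rule and convexity give
\begin{equation}
\KL(\mu_{\bX|U}\|P_X^m)\le\sum_t\KL(\mu_{X_t|T_t}\|P_X),\qquad
\KL(\mu_{\bZ|U}\|P_Z^m)\le\sum_t\KL(\mu_{Z_t|T_t}\|P_Z). \label{conv}
\end{equation}
Since $U-\bZ-\bX$ is a Markov chain under $\Pr$, we also have $\KL(\mu_{\bX|\bZ U}\|P_{X|Z}^m)=o(m)$. Expanding $\KL(\mu_{\bX\bZ|U}\|P_{XZ}^m)$ in two ways yields
\[
\sum_t\KL(\mu_{Z_t|T_t}\|P_Z)+\sum_t\KL(\mu_{X_t|Z_tT_t}\|P_{X|Z})=\KL(\mu_{\bZ|U}\|P_Z^m)+o(m).
\]
By (\ref{conv}), the second sum is $o(m)$ and the first is $\KL(\mu_{\bZ|U}\|P_Z^m)+o(m)$.

Choose $t$ uniformly, and let $\rho=\mu_{X_tZ_t|T_t}$. This is a random pmf on the support of $P_{XZ}$. By (\ref{tilt}) and the last two displays,
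\[
\E\big[\KL(\rho_X\|P_X)-\beta\,\KL(\rho_Z\|P_Z)\big]\ge\Phi+\delta-o(1),\qquad
\E\,\KL(\rho\|\rho_ZP_{X|Z})=o(1).
\]
Also $\E\rho_Z\to P_Z$, because $\KL(\mu_{\bZ}\|P_Z^m)=o(m)$. These functionals of $\rho$ are continuous on a compact simplex. In a weak limit, $\rho=\rho_ZP_{X|Z}$ almost surely, $\E\rho_Z=P_Z$, and the first expectation is at least $\Phi+\delta$. By Carath\'eodory's theorem we may take $\rho$ to have finitely many values. It is then the posterior of $(X,Z)$ given some $T$ generated from $Z$, and $I(X;T)-\beta I(Z;T)\ge\Phi+\delta$. This contradicts the definition of $\Phi$. $\square$

\subsection*{Proof of Lemma 2}
Fix the independent randomness. The law of $(\bZ,U)$ is the same in the real and ideal blocks, and the two blocks are exponentially close. So we may work in the real block, where $W$ is uniform and independent of $C$. Two applications of (\ref{star}) give
\begin{equation}
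\log\big(|\cW|q(W)\big)\lesssim\log\big(|\cW|\Pr(W|U,C_A)\big)
=\log\frac{\Pr(U|W,C_A)}{\Pr(U|C_A)}\lesssim\log\frac{\Pr(U|W,C_A)}{\Pr(U)}. \label{ratio}
\end{equation}
Given $(W,C_A,V_A)$, the input of a user outside $A$ is i.i.d., because its shift is uniform. The last ratio is therefore the average, over $v'\in\cV_A$, of $2^{\imath(\mathbf x_A(W,v');U)}$. Here the density is that of the pair $(\bX_A,U)$.

Condition on $(W,V_1,V_2,\bX_1,\bX_2,U)$. The codewords $\mathbf x_i(W,v_i')$ with $v_i'\ne V_i$ still have law $P_{X_i}^m$, independently for the two users. If $v'$ agrees with $V_A$ exactly on $A'\subseteq A$, its term thus has conditional mean $2^{\imath(\bX_{A'};U)}$, which is 1 when $A'$ is empty. The fraction of such $v'$ is at most $1/|\cV_{A'}|$. So the conditional mean of the last ratio in (\ref{ratio}) is at most
\[
1+\sum_{\emptyset\ne A'\subseteq A}\frac{2^{\imath(\bX_{A'};U)}}{|\cV_{A'}|}.
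\]
By Lemma 1, (\ref{rates}) and $\beta_{A'}\le\beta_A$, it is likely that this is at most $4\cdot2^{\beta_A[\imath(\bZ;U)]^+}$. By Markov's inequality, the ratio exceeds its conditional mean by a factor $2^{\delta m}$ with probability at most $2^{-\delta m}$. $\square$

\subsection*{Proof of Lemma 3}
We have $\Pr(K|F,S)\le\Pr(K|F)/\Pr(S|F)$. By (\ref{star}), $\Pr(S|F)\ge2^{-(c+\delta)m}|\cZ|^{-m}$ outside an event of probability $2^{-\delta m}$. Outside that event, by the choice of $G$, the event $\mathcal E$ implies
\[
\mathcal E'=\{\Pr(K|F,S)\le2^{-(c+1+\delta)m}\}.
\]
The values of $(F,S)$ with $\Pr(\mathcal E'|F,S)<2^{-\delta m}$ contribute at most $2^{-\delta m}$ to $\Pr(\mathcal E')$. Given any other value and $\mathcal E'$, no value of $K$ has probability above $2^{-(c+1)m}$, and $\sigma$ is still uniform and independent of $K$. Replacing $\Ext(K,\sigma)$ by $\widetilde D$ then changes the conditional mean of $\psi$ by at most $2^{-\delta m}$. Adding the three errors and using $\psi\ge0$ proves the lemma. $\square$

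\end{document}
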